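# Accurate smooth generators are flows: the GAN bootstrap for an irregular estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generative bootstrap has consistency guarantees for isotonic regression when it resamples from a normalizing flow. None has been available for a generative adversarial network (GAN), whose generator might fold or collapse the noise space. This paper shows that an accurate smooth generator can do neither. If some smooth flow maps uniform noise on a cube to the data distribution, then every generator on that cube whose Wasserstein error is below a fixed negative power of its smoothness norm is itself a flow. As a result, the Wasserstein GAN bootstrap with a smooth activation is consistent for isotonic regression at every interior point. With $d$ noise coordinates, Hölder smoothness above $\max(2,d-1)$ gives consistency outside a set of points of vanishing measure. This exponent cannot be lowered, and with invertible ReLU generators the coverage can be arbitrarily close to zero.

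## 1 Introduction

The success of a bootstrap depends on the distribution it resamples from. The empirical distribution, proposed by Efron (1979), serves regular estimators well but fails for estimators with cube-root asymptotics (Kosorok, 2008; Sen et al., 2010). The classical remedy is to resample from a smooth estimate whose derivatives are also consistent (Groeneboom and Jongbloed, 2024).

Tran, Ye, Ding and Han (2026) replaced the smooth estimate by a generative model. For regular M-estimators they showed that Wasserstein consistency is enough, which covers both GANs and normalizing flows. For isotonic regression they also required a smooth synthetic density, and verified this only for flows. Flows are invertible by construction and GANs are not, so they read the difference as an inferential reason to prefer flows.

That comparison takes for granted that a GAN can fit the data well without being a flow. We ask whether it can. Suppose, as they do, that noise and data have the same dimension, and that a flow could represent the data. Must an accurate generator be invertible?

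For smooth generators and uniform noise on a cube, it must. This holds in every dimension, and the accuracy needed is only polynomial in the smoothness norm (Theorems 3.1 and 3.2). We use this fact, and study its limits, to obtain the following results for isotonic regression.

(a) With two noise coordinates, an accurate generator of Hölder smoothness $s>2$ gives a consistent bootstrap at every interior point (Theorem 4.1). This covers Wasserstein GANs with smooth activations under the training condition that Tran et al. use for regular estimators. It also covers near-minimizers of the empirical loss over growing tanh networks, for which we prove the required accuracy (Theorem 5.1).

(b) With $d>2$ noise coordinates the generator cannot be invertible. Smoothness $s>\max(2,d-1)$ still gives consistency outside a set of points of vanishing measure (Theorem 4.2).

(c) Neither $2$ nor $d-1$ can be lowered, and exceptional points occur already for $d=3$. The bootstrap can fail for invertible ReLU networks and for flows with bounded second derivatives (Theorem 5.2).

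In this setting, then, validity depends on the smoothness of the generator and the dimension of its noise. Invertibility need not be imposed, and imposing it is not enough.

Section 2 sets up the framework and discusses earlier work. Sections 3 and 4 treat invertibility and isotonic regression, and Section 5 turns to GANs and counterexamples. Section 6 proves the theorems, using lemmas collected in Sections 7 and 8.

## 2 Generative modeling-based bootstrap

### 2.1 A general framework

Let $Z_1,\dots,Z_n\in\mathbb R^p$ be i.i.d. from $\mathrm P_Z$, which has support $\mathcal Z$ and density $p_Z$. The noise has a known distribution $\mathrm P_U$ on $Q=[0,1]^d$, with density $p_U$. A generator $\hat G_n:Q\to\mathbb R^p$ is fitted, and $\mathcal O$ denotes the $\sigma$-field of the data and the training randomness. The bootstrap sample is $\hat G_n(\tilde U_1),\dots,\hat G_n(\tilde U_n)$, where the $\tilde U_i$ are fresh draws from $\mathrm P_U$.

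The error of a generator $G$ is the Wasserstein-1 distance
$$\varepsilon(G):=\mathsf W_1(G\#\mathrm P_U,\mathrm P_Z).$$
We write $|A|$ for Lebesgue measure and $\|\cdot\|$ for Euclidean and operator norms. For $s=m+\gamma$, with $m$ an integer and $\gamma\in(0,1]$, let $\|G\|_{\mathcal H^s}$ be the maximum of $\sup\|\mathrm D^iG\|$ over $0\le i\le m$ and the $\gamma$-Hölder constant of $\mathrm D^mG$. In particular, $\|G\|_{\mathcal H^2}$ bounds the Lipschitz constant of $\mathrm DG$.

**Definition 2.1 (Flow).** When $d=p$, a map $G:Q\to\mathbb R^p$ is a *flow* if it is continuously differentiable and injective, and $\mathrm DG$ is invertible everywhere on $Q$.

### 2.2 Examples

**Definition 2.2 (Neural networks).** The class $\mathcal F_\alpha(L,W,B,d,p)$ consists of the maps $\mathbb R^d\to\mathbb R^p$ that are compositions of $L$ layers $x\mapsto\alpha(Ax+b)$. The activation $\alpha$ acts coordinatewise, each layer has width at most $W$, and $\|A\|\vee\|b\|\le B$.

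**Example 2.1 (Wasserstein GAN; Arjovsky et al., 2017).** Let $\mathbb P_n^Z$ and $\mathbb P_n^U$ be the empirical measures of the data and of $n$ noise draws. A W-GAN seeks a network with a small value of
$$\mathcal L_n(G):=\mathsf W_1(G\#\mathbb P_n^U,\mathbb P_n^Z).$$
Assumption 5.3 of Tran et al. (2026) keeps $L$ and $B$ fixed, and its two training conditions together say that $\mathcal L_n(\hat G_n)=o_{\mathrm P}(1)$. The triangle inequality gives
$$|\varepsilon(G)-\mathcal L_n(G)|\le \mathrm{Lip}(G)\,\mathsf W_1(\mathbb P_n^U,\mathrm P_U)+\mathsf W_1(\mathbb P_n^Z,\mathrm P_Z).\tag{2.1}$$

### 2.3 Discussion

Besides Tran et al. (2026), the closest statistical work is Lin and Han (2026). They prove conditional weak convergence of the root-$n$ bootstrap empirical process for W-GANs and other generative models. Efron's bootstrap has that property too, so it does not decide the cube-root case.

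In GAN theory, invertibility or nondegeneracy is usually assumed (Bai et al., 2018; Puchkin et al., 2021) or built into the architecture (Puthawala et al., 2020). Under such conditions, weak distances are known to control stronger ones (Bally et al., 2019; Stéphanovitch et al., 2023). Lemma 7.2 uses the same interpolation idea. Our contribution is to derive the conditions from the fit.

The nearest precedent for that step is the covering-space argument of Zimmermann et al. (2021). It shows that a differentiable map carrying one regular density exactly to another, on simply connected manifolds without boundary, is bijective. A locally invertible map of a cube need not be a covering, since it may send boundary points to the interior. Ruling this out, for approximate fits and with polynomial bounds, is the main work in Theorem 3.1.

Theorem 4.2 rests on the theorem of Morse (1939) on critical values. The counterexample in Theorem 5.2(c) adapts the self-similar construction of Whitney (1935) so that it preserves the uniform distribution.

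## 3 Theory for invertibility

We start with maps that nearly preserve the uniform distribution.

**Theorem 3.1 (Rigidity of the cube).** Let $d=p$ and let $\mathrm P_U$ be uniform. For every $j\ge1$ there is $\kappa=\kappa(p,j)$ with the following property. If $M\ge\kappa$ and $H:Q\to\mathbb R^p$ satisfies
$$\|H\|_{\mathcal H^2}\le M,\qquad \mathsf W_1(H\#\mathrm P_U,\mathrm P_U)\le M^{-\kappa},$$
then:

(a) $H$ is a flow;

(b) $\big||\det \mathrm DH|-1\big|\le M^{-j}$ on $Q$;

(c) $H$ sends each point of $\partial Q$ to within $M^{-j}$ of $\partial Q$, and each vertex to within $M^{-j}$ of a vertex.

The mechanism is easiest to see for an exact fit. A bounded target density prevents collapse, so $H$ is locally invertible. Each local sheet contributes the density $1/|\det\mathrm DH|$, which is bounded below, and these contributions sum to one. Only a vertex fits into a vertex, and the two cubes have equally many. Near a vertex there is therefore a single sheet, which contributes one. A second sheet anywhere would force this contribution down by a definite amount, and continuity forbids such a jump.

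**Assumption 3.1 (Data space, I).** We have $d=p$, the noise is uniform, and $\mathrm P_Z=G_0\#\mathrm P_U$ for some twice continuously differentiable flow $G_0$.

**Theorem 3.2 (Accurate smooth generators are flows).** Under Assumption 3.1, there are $\kappa=\kappa(p)$ and $c=c(\mathrm P_Z)>0$ such that, for every $M\ge1$, every $G$ with
$$\|G\|_{\mathcal H^2}\le M\qquad\text{and}\qquad\varepsilon(G)\le cM^{-\kappa}$$
is a flow. Moreover, the density of $G\#\mathrm P_U$ differs from $p_Z$ by at most $1/M$ on $G(Q)\cap\mathcal Z$.

**Remark 3.1.** The generator need not be close to $G_0$, since for $p\ge2$ the cube has many volume-preserving diffeomorphisms. Smoothness is needed, because the fold $u\mapsto(|2u_1-1|,u_2,\dots,u_p)$ preserves the uniform distribution. Rounding its crease over a width $1/M$ gives a non-injective map of norm $O(M)$ and error $O(M^{-2})$, so a power of $M$ is unavoidable. The shape of the support also matters: $u\mapsto(1+u_1)(\cos4\pi u_2,\sin4\pi u_2)$ covers an annulus twice and produces a smooth positive density on it.

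## 4 Theory for isotonic regression

Let $p=2$ and $Z=(X,Y)$. Put $\mu_j(x)=\int y^jp_Z(x,y)\,\mathrm dy$. The design density, regression function and conditional variance are $p_X=\mu_0$, $f_0=\mu_1/\mu_0$ and $\sigma^2=\mu_2/\mu_0-f_0^2$.

**Assumption 4.1 (Data space, II).** The set $\mathcal Z$ is compact, $p_Z$ is bounded, and $X$ has support $[a,b]$. On $[a,b]$, the functions $\mu_0,\mu_1,\mu_2$ are $C^2$, and $p_X,\sigma^2,f_0'$ are positive.

**Assumption 4.2 (Data space, III).** We have $\mathcal Z=\{(x,y):a\le x\le b,\ y_-(x)\le y\le y_+(x)\}$ for $C^2$ functions $y_-<y_+$. The density $p_Z$ is positive and $C^2$ on $\mathcal Z$.

Both assumptions allow heteroscedastic errors, and both hold in the isotonic simulation of Tran et al. (2026).

Let $\hat f_n$ be the nondecreasing least squares fit to the data. Let $\tilde f_n$ be the fit to those synthetic pairs $(\tilde X_i,\tilde Y_i)$ with $\tilde X_i\in[a,b]$. Both are extended between design points by any measurable monotone rule. The bootstrap is centered at the synthetic regression function, for which we fix the version
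$$\tilde f_0(x):=\liminf_{\delta\downarrow0}\mathrm E\big[\tilde Y\,\big|\,|\tilde X-x|\le\delta,\ \mathcal O\big],$$
with undefined expectations set to zero. The bootstrap error at $x$ is
$$\Delta_n(x):=\sup_{t}\Big|\mathrm P\big(n^{1/3}(\tilde f_n(x)-\tilde f_0(x))\le t\mid\mathcal O\big)-\mathrm P\big(n^{1/3}(\hat f_n(x)-f_0(x))\le t\big)\Big|.$$

**Theorem 4.1 (Bootstrap consistency, every point).** Suppose Assumptions 4.1 and 4.2 hold, $d=2$, and the noise is uniform. For every $s>2$ there is $\kappa=\kappa(s)$ such that, if
$$\big(1\vee\|\hat G_n\|_{\mathcal H^s}\big)^\kappa\,\varepsilon(\hat G_n)=o_{\mathrm P}(1),\tag{4.1}$$
then $\hat G_n$ is a flow with probability tending to one, and $\Delta_n(x_0)=o_{\mathrm P}(1)$ for every $x_0\in(a,b)$.

The next theorem allows any noise dimension $d\ge2$, and densities that vanish at the edge of their support.

**Theorem 4.2 (Bootstrap consistency, any noise dimension).** Suppose Assumption 4.1 holds, $d\ge2$, and $p_U\in C^2(Q)$ is positive in the interior of $Q$. Let $s>\max(2,d-1)$. If $\|\hat G_n\|_{\mathcal H^s}$ is bounded by a constant and $\varepsilon(\hat G_n)=o_{\mathrm P}(1)$, then
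$$\int_a^b\Delta_n(x)\,\mathrm dx=o_{\mathrm P}(1).$$

Neither theorem assumes that the synthetic distribution has a density.

## 5 GAN and flow bootstraps

### 5.1 W-GAN

Call $\alpha$ *smooth* if $\alpha(0)=0$ and each derivative of positive order exists and is bounded. Examples are $\tanh$ and the centered softplus $\log\{(1+e^x)/2\}$.

**Theorem 5.1 (GAN bootstrap).**

(a) Let $\alpha$ be smooth, let $L$ and $B$ be fixed, and let the widths $W_n$ be arbitrary. Suppose $\hat G_n\in\mathcal F_\alpha(L,W_n,B,d,2)$ and $\mathcal L_n(\hat G_n)=o_{\mathrm P}(1)$. Under the data and noise conditions of Theorem 4.1 or Theorem 4.2, the conclusions of that theorem hold.

(b) There is a universal constant $c>0$ with the following property. Suppose the data and noise conditions of Theorem 4.1 hold, $y_\pm$ and $p_Z$ are $C^\infty$, and $\mathcal Z\subset(-1,1)^2$. If $\hat G_n$ minimizes $\mathcal L_n$ over $\mathcal F_{\tanh}(2,n^c,n^c,2,2)$ to within $n^{-1/3}$, then the conclusions of Theorem 4.1 hold.

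The condition $\mathcal Z\subset(-1,1)^2$ matches the range of the output layer and can be arranged by rescaling.

### 5.2 Counterexamples

Fix a nominal level in $(0,1)$. Let $\mathrm{cov}_n(x)$ be the probability that the equal-tailed interval built from the bootstrap quantiles of $\tilde f_n(x)-\tilde f_0(x)$ covers $f_0(x)$.

**Theorem 5.2 (Bootstrap failure).** Let $X$ and $Y-X$ be independent and uniform on $[0,1]$, let the noise be uniform, and let $\eta_0>0$. In each of the following cases there are deterministic generators $G_n$ with $\varepsilon(G_n)\to0$, $\mathcal L_n(G_n)=o_{\mathrm P}(1)$, and the stated properties.

(a) For $d=2$, the $G_n$ are injective, $\varepsilon(G_n)=O(n^{-2/3}\log^2n)$, and
$$\limsup_{n\to\infty}\int_0^1\mathrm{cov}_n(x)\,\mathrm dx\le\eta_0.\tag{5.1}$$
They can be taken to be flows bounded in $\mathcal H^2$, or members of $\mathcal F_{\mathrm{ReLU}}(2,W_n,B,2,2)$ with $B$ fixed.

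(b) For $d=3$, the $G_n$ are bounded in $\mathcal H^s$ for every $s$, and $\liminf_n\Delta_n(1/2)>0$.

(c) For $d\ge4$ and any given $s<d-1$, the $G_n$ are bounded in $\mathcal H^s$ and (5.1) holds.

**Remark 5.1.** These examples show that the hypotheses cannot be weakened in the stated ways. They do not describe the output of a particular optimizer. We leave open the endpoint $s=d-1$ for $d\ge4$, the best values of $\kappa$, and noise with unbounded support.

## 6 Proofs of main theorems

Below, $B(z,t)$ is an open ball and $|B_t|$ is its volume. The constants $c,C$ may change from line to line. The error $\Delta_n$ depends on $\mathcal O$ only through $\hat G_n$. By the subsequence criterion for convergence in probability, it therefore suffices to prove Theorems 4.1 and 4.2 for deterministic generators $G_n$, with $n$ running through an arbitrary subsequence.

### 6.1 Proof of Theorem 3.1

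Suppose the theorem fails for some $j$. Then there are $M=M_n\ge n$ and $H=H_n$ with $\|H\|_{\mathcal H^2}\le M$ and Wasserstein error $\varepsilon\le M^{-n}$, each violating one of (a)–(c). We show that (a)–(c) hold for all large $n$.

Call a quantity *negligible* if it is $O(M^{-l})$ for every $l$, uniformly in the points and sets involved. Write $J=|\det\mathrm DH|$.

**Step 1: Show that $H$ is locally invertible.**

Couple $H(U)$ with a uniform point of $Q$ so that their distance exceeds $\sqrt\varepsilon$ with probability at most $\sqrt\varepsilon$. The points of $Q$ within $\sqrt\varepsilon$ of the boundary of a convex set have volume at most $C\sqrt\varepsilon$. Hence
$$|H^{-1}(A)|-|A\cap Q|\quad\text{is negligible for convex }A.\tag{6.1}$$

Given $u\in Q$, take a cube $E\subset Q$ of side $r=M^{-p-1}$ containing $u$. The set $H(E)$ lies in the $pMr^2$-neighborhood of the image of $E$ under the linearization of $H$ at $u$. This neighborhood is convex and has volume at most $r^p\{J(u)+CM^pr\}$. So (6.1) gives $J\ge1/2$.

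Put $K=2M^p$. Then $\|\mathrm DH\|$, $\|(\mathrm DH)^{-1}\|$ and $\mathrm{Lip}(\mathrm DH)$ are all at most $K$. Taylor's formula yields
$$\|H(v)-H(u)\|\ge\|v-u\|/(2K)\qquad\text{whenever }\|v-u\|\le K^{-2}.\tag{6.2}$$
For $t\le1$, the preimage of $B(H(u),t)$ has volume at least $c(t/K)^p$. By (6.1), $\operatorname{dist}(H(u),Q)$ is therefore negligible.

**Step 2: Compute the mass of a sheet.**

For $t\le K^{-4}$, let $N(u,t)=H^{-1}(B(H(u),t))$. Its *near part* consists of the points within $K^{-2}$ of $u$, and its *far part* is the rest. Call $u$ *$t$-single* if the far part is empty.

By (6.2), the near part lies in $B(u,2Kt)$, where the linearization error is at most $2K^3t^2$. It is thus sandwiched between the sets $\{v\in Q:\|\mathrm DH(u)(v-u)\|<t(1\pm2K^3t)\}$. Consequently,
$$\frac{|\text{near part}|}{|B_t|}=\frac{\omega}{J(u)}+O(K^3t).\tag{6.3}$$
Here $\omega=1$ if $u$ is at least $2Kt$ from $\partial Q$, and $\omega=1/2$ if $u$ lies on one facet and is at least $2Kt$ from the others.

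If $u$ is not $(t/2)$-single, pick $v$ in the far part of $N(u,t/2)$. The set $Q\cap B(v,t/(2K))$ lies in $N(u,t)$ and misses $B(u,2Kt)$. In this case,
$$|\text{far part of }N(u,t)|\ge\beta|B_t|,\qquad\beta:=(4K)^{-p}.\tag{6.4}$$

**Step 3: Show that vertices correspond to vertices.**

Suppose $\|H(u)-z\|\le t\le K^{-5}$ for a vertex $z$, which by reflection we may take to be $0$. Let $\rho=\max_i\min(u_i,1-u_i)$, attained at $i$, and let $r=\min(\rho,K^{-3})$. Both points $u\pm re_i$ lie in $Q$, and $\|\partial_iH(u)\|\ge1/K$. So one of $H(u\pm re_i)$ has a coordinate that is at most
$$t-\frac r{\sqrt pK}+\frac{Kr^2}2\le t-\frac r{2\sqrt pK}.$$
That point is negligibly close to $Q$, so $r\le2\sqrt pKt$ up to a negligible term. In particular $r<K^{-3}$, and hence $r=\rho$. Thus $u$ is within $CKt$ of a vertex, up to a negligible term.

By (6.1), every vertex $z$ is negligibly close to $H(Q)$. By the previous paragraph, it is then negligibly close to $H(w)$ for some vertex $w$. Different $z$ require different $w$, so this correspondence is a bijection of the vertices. This proves the vertex part of (c).

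Now let $\|u-w\|\le K^{-7}$ and $v\in N(u,K^{-6})$. Then $\|H(v)-z\|\le K^{-5}$, so $v$ is within $CK^{-4}$ of a vertex. The image of that vertex is within $CK^{-3}$ of $z$, so the vertex is $w$. Hence
$$\text{every point within }K^{-7}\text{ of a vertex is }K^{-6}\text{-single.}\tag{6.5}$$

**Step 4: Show that $J-1$ is negligible.**

Fix $l\ge8$, and set $\delta=K^{-l}$ and $t=\delta K^{-p-4}$, so that $K^3t=o(\beta)$. Let $u\in[\delta,1-\delta]^p$. The points $u\pm2t\,\mathrm DH(u)^{-1}e_i$ belong to $Q$ and are mapped to $H(u)\pm2te_i+o(t)$. These images are negligibly close to $Q$, so $B(H(u),t)\subset Q$.

If $u$ is $(t/2)$-single, we apply (6.1) and (6.3) at radius $t/2$. Otherwise we apply (6.1), (6.3) and (6.4) at radius $t$. The two cases give
$$1/J(u)=1+O(K^3t)\qquad\text{or}\qquad1/J(u)\le1-\beta+O(K^3t).$$
These two ranges are separated. By (6.5), the first occurs at $(\delta,\dots,\delta)$. Since $J$ is continuous and $[\delta,1-\delta]^p$ is connected, the first occurs throughout that cube.

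As $\mathrm{Lip}(J)\le CK$, we obtain $J=1+O(K^{1-l})$ on $Q$. Since $l$ is arbitrary, (b) follows.

**Step 5: Show that the boundary goes to the boundary.**

Keep $\delta$ and $t$, and put $t'=tK^{-p-1}$ and $\tau(u)=\operatorname{dist}(H(u),\partial Q)$. Fix a facet. Let $F$ be the connected set of its points whose other coordinates lie in $[\delta,1-\delta]$.

If $u\in F$ and $\tau(u)\ge t'$, then $B(H(u),t')\subset Q$. By (6.3), the near part supplies only about half of the volume that (6.1) requires. Hence $u$ is not $t'$-single. In view of (6.5), we have $\tau<t'$ at the corners of $F$.

Suppose $\tau(u)=t'$ for some $u\in F$. Then $u$ is not $(t/2)$-single. By (6.3), (6.4) and Step 4,
$$|N(u,t)|\ge\{1/2+\beta-o(\beta)\}|B_t|.$$
On the other hand, $H(u)$ is within $t'$ of a supporting hyperplane of $Q$, so
$$|B(H(u),t)\cap Q|\le\{1/2+O(t'/t)\}|B_t|=\{1/2+o(\beta)\}|B_t|.$$
This contradicts (6.1). By connectedness, $\tau<t'$ on $F$, and so $\tau\le CK\delta$ on the whole facet. Since $l$ is arbitrary, $\tau^*:=\sup_{\partial Q}\tau$ is negligible. This proves (c).

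**Step 6: Show that $H$ is injective.**

Suppose $H(u)=H(v)=z$ with $u\ne v$. By (6.2), $\|u-v\|>K^{-2}$. Set $t=K^{-4}$ and
$$Q'=(\tau^*,1-\tau^*)^p,\qquad A=Q'\cap B(z,t),\qquad V=B(u,2Kt)\cap(0,1)^p.$$
The set $A$ is convex, and $|A|\ge ct^p$. The map $H$ is injective and open on $V$.

The set $H(\partial V)$ misses $A$. Indeed, points of $\partial Q$ are mapped outside $Q'$, and points at distance $2Kt$ from $u$ are mapped outside $B(z,t)$ by (6.2). The set $H(V)$ meets $A$, because $V\cap B(u,t/K)$ is mapped into $B(z,t)$, while the points mapped outside $Q'$ have negligible volume. Since $A$ is connected, $A\subset H(V)$.

The same argument applies at $v$, with a set disjoint from $V$. Therefore $|H^{-1}(A)|\ge2|A|/\sup J$. By Step 4 this contradicts (6.1), and (a) follows. ∎

### 6.2 Proof of Theorem 3.2

Extend $G_0$ to a $C^2$ diffeomorphism between neighborhoods of $Q$ and $\mathcal Z$. Multiplying its inverse by a cutoff gives a compactly supported $C^2$ map $S:\mathbb R^p\to\mathbb R^p$ that equals $G_0^{-1}$ near $\mathcal Z$. The map $H=S\circ G$ satisfies
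$$\|H\|_{\mathcal H^2}\le C_1M^2,\qquad\mathsf W_1(H\#\mathrm P_U,\mathrm P_U)\le C_1\varepsilon(G),\tag{6.6}$$
where we take $C_1\ge\kappa(p,1)\vee2\vee2\sup p_Z$.

For $\kappa=2\kappa(p,1)$ and $c$ small, Theorem 3.1 applies with $j=1$ and with $C_1M^2$ in place of $M$. So $H$ is a flow, and hence so is $G$. At a point $z=G(u)\in\mathcal Z$, the synthetic density is $|\det\mathrm DS(z)|/J(u)=p_Z(z)/J(u)$. The density bound now follows from Theorem 3.1(b). ∎

### 6.3 Proof of Theorem 4.1

We may assume $s\le3$. By (4.1), we can choose $M=M_n\to\infty$ such that $G=G_n=(g,\bar g)$ satisfies $\|G\|_{\mathcal H^s}\le M$ and $\varepsilon(G)\le M^{-\kappa}$ for large $n$.

**Step 1: Locate the image of the boundary.**

By Assumption 4.2, the map $(x,y)\mapsto(F_X(x),F_{Y\mid X}(y\mid x))$ is a $C^2$ diffeomorphism of $\mathcal Z$ onto $Q$. Its inverse $G_0$ satisfies Assumption 3.1. For $\kappa$ large, (6.6) lets us apply Theorem 3.1 to $S\circ G$, with $j=2$ and with $M^3$ in place of $M$. In particular, $G$ is a flow.

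Let $t=1\wedge\operatorname{dist}(G(u),\mathcal Z)$. The set $Q\cap B(u,t/(2M))$ is mapped at least $t/2$ away from $\mathcal Z$, so $\varepsilon(G)\ge ct^3/M^2$. For $\kappa\ge21$, the set $G(Q)$ thus lies within $M^{-6}$ of $\mathcal Z$, where $S$ is a fixed diffeomorphism. We conclude that:

- $G(\partial Q)$ lies within $CM^{-6}$ of $\partial\mathcal Z$;
- at each vertex, $g$ is within $CM^{-6}$ of $a$ or $b$;
- $|\det\mathrm DG|\ge c$, so every row and column of $\mathrm DG$ has norm at least $c/M$.

**Step 2: Show that the levels near $x_0$ are regular.**

Fix a compact interval in $(a,b)$ with $x_0$ in its interior, and suppose $g(u)$ lies in it. We claim that some coordinate $i$ satisfies
$$M^{-4}\le u_i\le1-M^{-4}\qquad\text{and}\qquad|\partial_ig(u)|\ge M^{-4}.\tag{6.7}$$
If $\operatorname{dist}(u,\partial Q)\ge M^{-4}$, this follows from $\|\nabla g\|\ge c/M$.

Otherwise, let $u'$ be the projection of $u$ on a nearest edge, and let $e_i$ be the direction of that edge. Since $g$ is $M$-Lipschitz and is close to $a$ or $b$ at the vertices, $u'$ is at least $M^{-2}$ from each vertex.

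The segment $\{u'+te_i:|t|\le M^{-2}\}$ is mapped to within $CM^{-6}$ of the graph of one of $y_\pm$, say $y_+$. On this segment, $\phi=\bar g-y_+\circ g$ satisfies $|\phi|\le CM^{-6}$ and $|\partial_i^2\phi|\le CM^2$. Taylor's formula with step $M^{-4}$ gives $|\partial_i\phi(u')|\le CM^{-2}$. Therefore
$$c/M\le\|\partial_iG(u')\|\le C|\partial_ig(u')|+CM^{-2}.$$
Since $u_i=u_i'$ and $|\partial_ig(u)-\partial_ig(u')|\le M^{-3}$, the claim (6.7) follows.

**Step 3: Conclude.**

By (6.7), all points of a fixed open interval around $x_0$ are $M^4$-regular in the sense of Definition 7.1. Lemma 7.2 gives $\Delta_n(x_0)\to0$, provided that also $\kappa>4\kappa_0(2,s-2)$. ∎

### 6.4 Proof of Theorem 4.2

Let $k=\max(2,d-1)<s$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $G_n=(g_n,\bar g_n)$ converges in $C^k(Q)$. The limit $G=(g,\bar g)$ satisfies $G\#\mathrm P_U=\mathrm P_Z$. Put
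$$\Gamma(u)=\max_i|u_i(1-u_i)\partial_ig(u)|,\qquad\Sigma=g(\{\Gamma=0\}).$$

The compact set $\Sigma$ consists of the values of $g$ at the vertices and the critical values of its restrictions to the open faces of $Q$. Faces of dimension at most $k$ contribute a null set by Lemma 8.1. This leaves only the open cube when $d\ge3$, which contributes a null set by Lemma 7.3. Hence $|\Sigma|=0$.

If $x_0\in(a,b)\setminus\Sigma$, then $\Gamma$ is bounded below on the preimage under $g$ of a neighborhood of $x_0$. By $C^1$ convergence, there is a constant $K$ such that all points of a smaller neighborhood are $K$-regular for $g_n$ when $n$ is large. Lemma 7.2 gives $\Delta_n(x_0)\to0$.

Dominated convergence yields $\int_a^b\Delta_n\to0$ along the further subsequence, and hence along the original sequence. ∎

### 6.5 Proof of Theorem 5.1

**Step 1: Proof of part (a).**

By Lemma 7.4, the generators are bounded in every $\mathcal H^s$. By (2.1) and Lemma 8.3, $\varepsilon(\hat G_n)=o_{\mathrm P}(1)$. So Theorems 4.1 and 4.2 apply.

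**Step 2: Proof of part (b).**

The map $G_0$ of Section 6.3 is now $C^\infty$. Apply Lemma 7.5 with $N=\lfloor n^{c/5}\rfloor$. For any $c>0$ and all large $n$, the class contains a network uniformly within $1/n$ of $G_0$. Hence
$$\mathcal L_n(\hat G_n)\le\mathcal L_n(G_0)+n^{-1}+n^{-1/3}=O_{\mathrm P}(n^{-1/3}).$$
Lemma 7.4 gives $\|\hat G_n\|_{\mathcal H^3}\le Cn^{6c}$, and then (2.1) gives $\varepsilon(\hat G_n)=O_{\mathrm P}(n^{6c-1/3})$. Condition (4.1) holds with $s=3$ as soon as $6c\{\kappa(3)+1\}<1/3$. ∎

### 6.6 Proof of Theorem 5.2

Here $f_0(x)=x+1/2$, $p_X=1$ and $\sigma^2=1/12$. The generators below are uniformly Lipschitz, so the claim about $\mathcal L_n$ follows from (2.1).

Fix $\eta\in(0,1/6)$. For parts (a) and (c), we construct sets $A_n$ with $\liminf|A_n|\ge1-6\eta$ and the following property: for each $x\in(0,1)$, Lemma 7.1 applies along $\{n:x\in A_n\}$ with limiting density $1$, variance $1/12$ and slope $\eta$.

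The bootstrap limit is then $\eta^{1/3}$ times the true limit. Let $\mathbb C$ be the Chernoff variable of Lemma 7.1, and let $q$ be the quantile of $|\mathbb C|$ at the nominal level. Dominated convergence gives
$$\limsup_n\int_0^1\mathrm{cov}_n(x)\,\mathrm dx\le6\eta+\mathrm P(|\mathbb C|\le\eta^{1/3}q).$$
This is at most $\eta_0$ when $\eta$ is small.

**Step 1: Proof of part (a).**

Let $\psi\le0$ be a $1$-periodic function with $\psi'\ge\eta-1$, and with equality on $(0,1-\eta)$. We take $\psi$ either $C^\infty$ or continuous and piecewise linear. Put $\lambda=n^{-1/3}\log n$. For large $n$, the map $z\mapsto z+\lambda^2\psi(z/\lambda)$ is increasing; let $T$ be its inverse. Define $G_n$ by
$$\tilde X=T(u_1+\lambda u_2)-\lambda u_2,\qquad\tilde Y=\tilde X+u_2.$$
This map is injective. It is uniformly within $C\lambda^2$ of $(u_1,u_1+u_2)$, so $\varepsilon(G_n)=O(\lambda^2)$.

For $C\lambda^2<x<1-C\lambda^2$ and $v\in[0,1]$, the density of $(\tilde X,U_2)$ at $(x,v)$ is $1+\lambda\psi'(x/\lambda+v)$. By periodicity, $\tilde X$ has density $1$ there. The conditional variance is $1/12+O(\lambda)$. Integration by parts gives
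$$\tilde f_0(x)=x+\frac12+\lambda\Big\{\psi(x/\lambda)-\int_0^1\psi\Big\}.$$
So $\tilde f_0'\ge\eta$. Equality holds within distance $\eta\lambda$ of
$$A_n=\{x\in(0,1):x/\lambda\bmod1\in[\eta,1-2\eta]\}.$$
Since $\lambda\gg n^{-1/3}$, these sets have the required property.

If $\psi$ is smooth, then $T'$ and $T''$ are uniformly bounded, so the $G_n$ are flows bounded in $\mathcal H^2$.

If $\psi$ is piecewise linear, then on $[0,2]$ we can write $T(t)=T(0)+\sum_mc_m(t-t_m)_+$ with $t_m\in[0,2]$. Apart from one bounded coefficient at $t_0=0$, there are $O(1/\lambda)$ coefficients, each of size $O(\lambda)$. Hence $\sum|c_m|\le C$.

Use the hidden units $(|c_m|^{1/2}(u_1+\lambda u_2-t_m))_+$ with output weights $\pm|c_m|^{1/2}$, and one further unit $(u_2)_+$. All Frobenius and bias norms are then bounded. Since $\psi\le0$, we have $T(t)\ge t$. Both outputs are therefore nonnegative, and the final ReLU leaves them unchanged.

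**Step 2: Proof of part (b).**

For each integer $m$, rotate each circle of radius $\rho\le1/4$ about $(1/2,m)$ through an angle depending smoothly on $\rho$. Take the angle to be $-\pi/2$ for $\rho\le1/8$ and zero near $\rho=1/4$, and fix all other points. This defines an area-preserving diffeomorphism of the cylinder $[0,1]\times\mathbb R/\mathbb Z$.

Its first coordinate $g$ is thus smooth on $[0,1]^2$ and maps the uniform distribution to the uniform distribution. Within $1/8$ of $(1/2,0)$ we have $g=u_2+1/2$. Within $1/8$ of $(1/2,1)$ we have $g=u_2-1/2$.

Let $\chi\ge0$ be smooth, with $\{\chi>0\}=(7/16,9/16)$. Let $\zeta$ be smooth, equal to $-1$ near $0$, to $1$ near $1$, and to $0$ on $[1/16,15/16]$. With $\delta=1/\log n$, set
$$\tilde X=g(u_1,u_2)+\delta\chi(u_1)\zeta(u_2),\qquad\tilde Y=\tilde X+u_3.$$
These generators converge in every $\mathcal H^s$ to an exact generator. Their regression function and conditional variance are the true ones.

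For fixed $u_1\in(7/16,9/16)$, the images of the two end segments in $u_2$ originally met at $1/2$. Each now extends past $1/2$ by $\delta\chi(u_1)$, with unit slope. So, for $t$ in a fixed neighborhood of zero, the density of $\tilde X$ at $1/2+t$ is
$$1+\big|\{u_1:\delta\chi(u_1)>|t|\}\big|.$$
This tends to $9/8$ uniformly for $|t|=O(n^{-1/3})$. By Lemma 7.1, the bootstrap limit at $1/2$ is $(8/9)^{1/3}$ times the true limit.

**Step 3: Proof of part (c).**

We may assume $s\ge1$. Put $m=d-1$ and $I=[\eta,1-\eta]$. Take $\theta$, $r$, $x_j$, the cubes $z_j+r[0,1]^m$ and the function $g_1$ from Lemma 7.6. Since $Nr^m=\theta$ and $s<m$, we can fix $N$ so large that $\theta Nr^s\ge2$.

On $[0,1]^m$, set $g_0(u)=u_1$. For $k\ge1$, define $g_{k+1}=g_1$ outside the $N$ cubes, and
$$g_{k+1}(z_j+rv)=x_j+g_k(v)/N,\qquad v\in[0,1]^m.$$
By induction, each $g_k$ is smooth, equals $u_1$ near the boundary, and maps the uniform distribution to the uniform distribution.

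There are $N^k$ disjoint cubes $z_w+r^k[0,1]^m$ on which $g_k(z_w+r^kv)=x_w+N^{-k}v_1$, and the intervals $x_w+N^{-k}I$ tile $I$. The difference $g_{k+1}-g_k$ is a sum of copies of $g_1-g_0$, rescaled to these cubes and multiplied by $N^{-k}$. Hence
$$\|g_{k+1}-g_k\|_{\mathcal H^s}\le C(Nr^s)^{-k}\le C2^{-k},$$
and the $g_k$ are bounded in $\mathcal H^s$.

Choose $\psi\in C_c^\infty((\eta,1-\eta))$ with $\psi'\ge\eta-1$, and with equality on $[2\eta,1-2\eta]$. Choose $\zeta\in C_c^\infty((0,1)^{m-1})$ with integral one. Define $b_k=0$ outside the $N^k$ cubes, and
$$b_k(z_w+r^kv)=(\theta N)^{-k}\psi(v_1)\zeta(v_2,\dots,v_m).$$
Then $\|b_k\|_{\mathcal H^s}\le C(\theta Nr^s)^{-k}\le C2^{-k}$. Set
$$\tilde X=g_k(u_1,\dots,u_m),\qquad\tilde Y=\tilde X+u_d+b_k(u_1,\dots,u_m).$$

The variable $\tilde X$ is exactly uniform. As $k\to\infty$, the Wasserstein error tends to zero and the conditional variance tends uniformly to $1/12$. Since $r^{km}N^k=\theta^k$, a change of variables on each cube gives
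$$\tilde f_0(x)=x+\frac12+N^{-k}\sum_w\psi\big(N^k(x-x_w)\big).$$
The summands have disjoint supports. Thus $\tilde f_0'\ge\eta$, with equality on each interval $x_w+N^{-k}[2\eta,1-2\eta]$. Finally, take $k=k_n\to\infty$ with $N^k=o(n^{1/3})$, and
$$A_n=\bigcup_w\big(x_w+N^{-k}[3\eta,1-3\eta]\big).$$
These sets have measure $1-6\eta$ and the required property. ∎

## 7 Supporting lemmas

### 7.1 Supporting lemmas for Theorems 4.1 and 4.2

Let $\mathbb C$ be the minimizer of $\mathbb B(t)+t^2$, where $\mathbb B$ is two-sided Brownian motion. The first lemma is the standard cube-root argument (Kim and Pollard, 1990; Groeneboom and Jongbloed, 2014), in the triangular-array form that we need. Related forms appear in Mallick et al. (2023) and Tran et al. (2026).

**Lemma 7.1.** Suppose Assumption 4.1 holds, and let $x_0\in(a,b)$ and $h=n^{-1/3}$. Let $P_n$ be laws on a fixed compact set that converge weakly to $\mathrm P_Z$. Suppose that, on a fixed interval $I\subset(a,b)$ around $x_0$:

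(i) $X$ has a density $p_n$ under $P_n$, with $C^{-1}\le p_n\le C$;

(ii) the regression function $f_n$ is continuous and nondecreasing, and $f_n(x_0)\to f_0(x_0)$;

(iii) with $\sigma_n^2$ the conditional variance, there are $\varrho,\varsigma,\beta>0$ such that, locally uniformly in $t$,
$$p_n(x_0+ht)\to\varrho,\qquad\sigma_n^2(x_0+ht)\to\varsigma^2,\qquad\frac{f_n(x_0+ht)-f_n(x_0)}h\to\beta t.$$

Then the isotonic fit $\tilde f_n$ to $n$ draws from $P_n$ satisfies
$$R_n:=n^{1/3}\{\tilde f_n(x_0)-f_n(x_0)\}\rightsquigarrow(4\varsigma^2\beta/\varrho)^{1/3}\,\mathbb C.$$
The same statement holds along subsequences. It applies in particular to $P_n=\mathrm P_Z$.

*Proof.* Fix $z\in\mathbb R$, put $\vartheta=f_n(x_0)+zh$, and let $x^*$ minimize
$$V_n(x)=\frac1n\sum_{i:X_i\in[a,b]}(Y_i-\vartheta)\{\mathbf 1(X_i\le x)-\mathbf 1(X_i\le x_0)\}$$
over $[a-1,b]$. The isotonic fit is the slope of the greatest convex minorant of the cumulative sum diagram. Hence $\tilde f_n(X_i)\le\vartheta$ for $X_i\le x^*$, and $\tilde f_n(X_i)\ge\vartheta$ for $X_i>x^*$.

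Weak convergence and the uniform law of large numbers show that $V_n(x)$ converges uniformly, in probability, to $\int_{x_0}^x\{f_0-f_0(x_0)\}p_X$. This limit is bounded away from zero outside $I$. So $x^*\in I$ with probability tending to one.

Put $\mathbb M_n(t)=n^{2/3}V_n(x_0+ht)$ for $x_0+ht\in I$. Then
$$\mathrm E\,\mathbb M_n(t)=\int_0^t\Big\{\frac{f_n(x_0+hv)-f_n(x_0)}h-z\Big\}p_n(x_0+hv)\,\mathrm dv.$$
By (i)–(iii), this is at least $c|t|$ for $|t|\ge T_0$ and large $n$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives
$$\mathrm E\sup_{|t|\le T}|\mathbb M_n(t)-\mathrm E\,\mathbb M_n(t)|\le C\sqrt T.$$
Summing Markov's inequality over dyadic shells shows that $t^*=(x^*-x_0)/h$ is tight.

The central limit theorem for triangular arrays indexed by VC classes (ibid., Theorem 2.11.1) gives, on compact sets,
$$\mathbb M_n(t)\rightsquigarrow\varsigma\sqrt\varrho\,\mathbb B(t)+\varrho(\beta t^2/2-zt).$$
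By the argmax theorem (ibid., Theorem 3.2.2) and Brownian scaling,
$$t^*\rightsquigarrow z/\beta+\{4\varsigma^2/(\beta^2\varrho)\}^{1/3}\mathbb C.$$

For each $\eta>0$, with probability tending to one there are design points within $\eta h$ of $x_0$ on both sides. On that event, $t^*>\eta$ implies $R_n\le z$, and $t^*<-\eta$ implies $R_n\ge z$. Let $F$ be the distribution function of the claimed limit. Since $\mathbb C$ is symmetric and continuous,
$$\liminf_n\mathrm P(R_n\le z)\ge F(z)\ge\limsup_n\mathrm P(R_n<z)$$
for every $z$. This proves the lemma. ∎

**Definition 7.1.** A point $x$ is *$K$-regular* for $g:Q\to\mathbb R$ if, whenever $|g(u)-x|\le1/K$, some coordinate $i$ satisfies $1/K\le u_i\le1-1/K$ and $|\partial_ig(u)|\ge1/K$.

**Lemma 7.2.** Suppose Assumption 4.1 holds, $p_U\in C^2(Q)$ and $\gamma\in(0,1]$. There is $\kappa_0=\kappa_0(d,\gamma)$ with the following property. Let $G_n=(g_n,\bar g_n)$ be uniformly bounded, with $\|G_n\|_{\mathcal H^{2+\gamma}}\le K_n$, $K_n\ge2$ and $K_n^{\kappa_0}\varepsilon(G_n)\to0$. Suppose every point of a fixed open interval $I'\subset(a,b)$ is $K_n$-regular for $g_n$. Then $\Delta_n(x_0)\to0$ for every $x_0\in I'$.

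*Proof.* Drop the index $n$. Take a smooth partition of unity subordinate to open coordinate cubes of diameter $K^{-3}$. We can arrange that $O(K^{3d})$ of its members $\chi$ meet $Q$, and that their first two derivatives are $O(K^6)$.

Suppose the cube of $\chi$ meets $g^{-1}(I')$. By regularity there is a coordinate $i$ such that $0<u_i<1$ on the whole cube, and $|\partial_ig|\ge1/(2K)$ on its intersection with $Q$.

Fix the other coordinates and substitute $x=g$ for $u_i$. For $j=0,1,2$, the measure $\chi\,p_U\,\bar g^{\,j}\,\mathrm du_i$ is carried to one with density
$$\big(\chi\,p_U\,\bar g^{\,j}/|\partial_ig|\big)\circ g^{-1}.$$
This density vanishes near the ends of its interval. By the chain rule, its extension by zero has $\mathcal H^{1+\gamma}$ norm bounded by a constant times a fixed power of $K$.

Now integrate over the other coordinates and sum over $\chi$. On $I'$, the measure $\mathrm E[\tilde Y^j\mathbf 1(\tilde X\in\cdot)]$ has a density $\tilde\mu_j$ with
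$$\|\tilde\mu_j\|_{\mathcal H^{1+\gamma}}\le CK^{C_0},\qquad C_0=C_0(d).$$

Let $e=\tilde\mu_j-\mu_j$, let $\phi_t$ be a smooth mollifier of width $t$, and let $I\subset I'$ be a compact interval around $x_0$. For small $t$,
$$\|e-e*\phi_t\|_{C^1(I)}\le CK^{C_0}t^\gamma,\qquad\|e*\phi_t\|_{C^1(I)}\le C\varepsilon(G)t^{-3}.$$
The second bound holds because $y^j\phi_t(x'-x)$ and $y^j\phi_t'(x'-x)$ are $Ct^{-3}$-Lipschitz in $(x,y)$ on bounded sets.

Take $t=\varepsilon(G)^{1/(3+\gamma)}$ and $\kappa_0=C_0(3+\gamma)/\gamma$. Then $\tilde\mu_j\to\mu_j$ in $C^1(I)$. So Lemma 7.1 applies to $G_n\#\mathrm P_U$ and to $\mathrm P_Z$ with the same constants. The common limit is continuous, and Pólya's theorem gives $\Delta_n(x_0)\to0$. ∎

Morse's theorem would require $d$ derivatives of $g$. A bounded joint density saves one.

**Lemma 7.3.** Let $d\ge3$, let $G=(g,\bar g)$ be $C^{d-1}$ on $(0,1)^d$, and let $p_U$ be continuous and positive there. If $G\#\mathrm P_U$ has a bounded density, then $g(\{\nabla g=0\})$ is a null set.

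*Proof.* Let $E_j$ be the set where all derivatives of $g$ of orders $1,\dots,j$ vanish. If $u\in E_{d-1}$, then $G$ maps $B(u,\rho)$ into a rectangle of area $o(\rho^{d-1})\cdot O(\rho)$. The ball has mass at least $c\rho^d$, which contradicts the density bound. So $E_{d-1}$ is empty.

Let $u\in E_j\setminus E_{j+1}$, with $1\le j\le d-2$. Some derivative of $g$ of order $j$ vanishes on $E_j$ and has a nonzero gradient at $u$. Near $u$, the set $E_j$ therefore lies in the image of a $C^{d-1-j}$ map $\varphi$ defined on an open subset of $\mathbb R^{d-1}$.

Lemma 8.2 gives a $C^{d-1}$ function that agrees with $g\circ\varphi$ on $\varphi^{-1}(E_j)$ and has zero gradient there. By Lemma 8.1, its values on that set are null. Countably many such neighborhoods cover $E_1$. ∎

### 7.2 Supporting lemmas for Theorem 5.1

**Lemma 7.4.** Let $\alpha$ be smooth, let $B\ge1$, and let $k$ be a positive integer. Every $G\in\mathcal F_\alpha(L,W,B,d,p)$ satisfies $\|G\|_{\mathcal H^k}\le CB^{kL}$ on $Q$, where $C$ does not depend on $W$ or $B$.

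*Proof.* Coordinatewise products satisfy $\|v_1\odot\dots\odot v_i\|\le\prod_l\|v_l\|$. So the $i$th derivative of a layer has norm at most $\|\alpha^{(i)}\|_\infty B^i$, whatever the width. By induction with Faà di Bruno's formula, the first $\ell$ layers have $i$th derivative at most $CB^{i\ell}$. Since $\alpha(0)=0$, we also have $\|G\|\le CB^L$ on $Q$. ∎

**Lemma 7.5.** Let $G_0:[0,1]^2\to(-1,1)^2$ be $C^\infty$. Its uniform distance from $\mathcal F_{\tanh}(2,N^5,N^5,2,2)$ is $O(N^{-j})$ for every $j$.

*Proof.* Extend each coordinate of $\operatorname{artanh}G_0$ to a smooth $2\pi$-periodic function. Truncating its Fourier series at $\|k\|_\infty\le N$ costs $O(N^{-j})$ for every $j$.

The Schwartz function $T(t)=\tanh(t+1)-\tanh(t-1)$ satisfies
$$c_0:=\int T(t)e^{-it}\,\mathrm dt=\frac{2\pi\sin1}{\sinh(\pi/2)}\ne0.$$
By Poisson summation and the exponential decay of $T$, uniformly for $|t|\le2N$,
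$$e^{it}=\frac1{c_0N}\sum_{|m|\le3N^2}T(t-m/N)\,e^{im/N}+O(N^{-j}).$$
Substitute $t=k\cdot u$ in the truncated series and take real parts. This gives a hidden layer with $O(N^4)$ units, in which all weights and biases are $O(N)$. The relevant norms are therefore $O(N^3)$. The output activation is $1$-Lipschitz, so it does not increase the error. ∎

### 7.3 Supporting lemma for Theorem 5.2

Moving boxes by volume-preserving diffeomorphisms is a standard device in smooth ergodic theory (Anosov and Katok, 1970).

**Lemma 7.6.** Let $m\ge2$, $\eta\in(0,1/4)$, $c=1/400$, $\theta=c^{m-1}$, $N\ge400$ and $r=(\theta/N)^{1/m}$. For $0\le j<N$, put
$$x_j=\eta+\{j(1-2\eta)-\eta\}/N,$$
so that the intervals $x_j+[\eta,1-\eta]/N$ tile $[\eta,1-\eta]$. There are $N$ disjoint cubes $z_j+r[0,1]^m\subset(0,1)^m$ and a function $g_1\in C^\infty([0,1]^m)$ such that:

(i) $g_1$ maps the uniform distribution to the uniform distribution on $[0,1]$;

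(ii) $g_1(u)=u_1$ near the boundary;

(iii) $g_1(z_j+rv)=x_j+v_1/N$ for $v\in[0,1]^m$.

*Proof.* Consider the boxes
$$R_j=[x_j,x_j+1/N]\times[y_j,y_j+c]\times[1/2,1/2+c]^{m-2},$$
where $y_j=0.1$ for even $j$ and $y_j=0.2$ for odd $j$. Each has volume $r^m$. Boxes of the same parity have disjoint first factors, because $2(1-2\eta)>1$. A grid of spacing $2r$ in $[0.7,0.9]^m$ has room for at least $(0.05/r)^m\ge N$ cubes of side $r$.

Move the boxes one at a time, the odd ones first. Slide a box along $e_2$ into the empty slab $\{0.3<u_2<0.7\}$, and translate it to the center of the unit cube. Reshape it into a cube by diagonal maps of determinant one, keeping all sides at most $c$. Then translate it within the slab, and along $e_2$, to a grid position. Fill the layers with larger $u_2$ first. No move touches another box or the boundary.

Each move is the flow of an affine divergence-free field $w$. By the Poincaré lemma, $w_i=\sum_l\partial_lA_{il}$ for a smooth antisymmetric matrix field $A$. Multiply $A$ by a cutoff that equals one near the swept region and zero near the other boxes and the boundary. The resulting field is still divergence-free.

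Composing these flows gives a smooth volume-preserving diffeomorphism $\Psi$ of the unit cube that is the identity near the boundary. It maps each $R_j$ onto a cube by an affine map with a positive diagonal matrix. Take $g_1$ to be the first coordinate of $\Psi^{-1}$. ∎

## 8 Auxiliary results

**Lemma 8.1 (Morse, 1939).** If $V\subset\mathbb R^m$ is open and $F:V\to\mathbb R$ is $C^m$, then $F(\{\nabla F=0\})$ is a null set.

**Lemma 8.2 (Kneser–Glaeser theorem; Abraham and Robbin, 1967, pp. 35–37).** Let $1\le j<k$. Let $g$ be $C^k$ on an open set $\Omega\subset\mathbb R^d$, and suppose its derivatives of orders $1,\dots,j$ vanish on a relatively closed set $E$. Let $V\subset\mathbb R^m$ be open and let $\varphi:V\to\Omega$ be $C^{k-j}$. Then there is $F\in C^k(V)$ with $F=g\circ\varphi$ and $\nabla F=0$ on $\varphi^{-1}(E)$.

**Lemma 8.3 (Fournier and Guillin, 2015, Theorem 1).** The empirical measure $\mathbb P_n$ of $n$ independent draws from a compactly supported law $P$ on $\mathbb R^d$ satisfies $\mathrm E\,\mathsf W_1(\mathbb P_n,P)\to0$. For $d=2$, this expectation is $O(n^{-1/2}\log n)$.
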